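# Strong stabilization of single-input passive systems beyond static output feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an almost impedance passive system node with one input and one output, approximately controllable and approximately observable in infinite time. Its control and observation operators may be unbounded, and nothing is assumed about its spectrum. We determine exactly when every state can be driven to zero asymptotically. The criterion excludes a Szegő-type integrability condition, which contains the entropy of a distribution of dyadic scales. When the criterion holds, a linear time-varying output feedback strongly stabilizes the system. In contrast, linear time-invariant feedback from finitely many sensors succeeds only if the static feedback $u=-\kappa y$ already does. The gap between the two is large: for a unitary group with simple absolutely continuous spectrum and a generic bounded colocated actuator and sensor, time-varying feedback succeeds and every such time-invariant feedback fails. We also characterize the finite measures $\mu$ for which every function in $L^2(\mu)$ is a norm convergent one-sided Fourier integral.

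## 1. The main results

Curtain and Weiss [5] proved that the feedback $u=-\kappa y$, with small $\kappa>0$, strongly stabilizes an almost impedance passive system. They assumed approximate controllability or observability, and that the generator has only countably many spectral points on the imaginary axis. Here we ask whether another controller can succeed when this feedback fails. For systems with one input and one output we find the exact limit of what any controller can achieve.

Our terminology is that of [5]. Throughout, $\Sigma$ is a system node with Hilbert state space $X\neq\{0\}$, generating triple $(A,B,C)$ and transfer function $\mathbf G$. We write $\mathbb C_0$ for the open right half-plane.

**Assumption P.** The input and output spaces are $\mathbb C$. The node $\Sigma$ is approximately controllable and approximately observable in infinite time. It is *almost impedance passive*: for some $c\ge0$, its classical trajectories satisfy
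$$\|z(\tau)\|^2-\|z(0)\|^2\le 2\int_0^\tau\big(\operatorname{Re}u\bar y+c|u|^2\big)\,dt .$$

Fix $\kappa>0$ with $\kappa c<1$, and put $\alpha=\sqrt{2\kappa(1-\kappa c)}$. By [5], the substitution
$$u=-\kappa y+\alpha v$$
gives a well-posed system $\Sigma^\kappa$ with input $v$, generating triple $(A^\kappa,B^\kappa,C^\kappa)$ and contraction semigroup $\mathbb T^\kappa$. A *trajectory* is a state trajectory of $\Sigma^\kappa$ with $v\in L^2_{loc}[0,\infty)$. If $\Sigma$ is well-posed, these are exactly its trajectories with $u\in L^2_{loc}[0,\infty)$.

**Definition 1.1.**

- $\Sigma$ is *asymptotically controllable* if every $z_0\in X$ is the initial state of a trajectory with $\|z(t)\|\to0$.
- A *time-invariant law* assigns to each $z_0\in X$ a Laplace transformable input $v$ such that, for large $\operatorname{Re}s$,
$$\hat v(s)=\mathbf K(s)\,C_0(s-A^\kappa)^{-1}z_0 .$$
Here $C_0\in\mathcal L(\mathcal D(A^\kappa),\mathbb C^p)$, $p<\infty$, and the analytic row function $\mathbf K$ do not depend on $z_0$.

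Solving the loop equations gives a law of this form for any linear time-invariant output feedback controller started at rest, of finite or infinite order. The same is true for any bounded static state feedback.

Our criteria involve only the function
$$\mathbf R(s)=(\operatorname{Re}s)\,\|(s-A)^{-1}B\|^2,\qquad s\in\mathbb C_0 .$$
It has nontangential limits $\mathbf R(i\omega)$ for almost every $\omega$ (Section 2). For impedance energy preserving systems, $\mathbf R=\operatorname{Re}\mathbf G$.

**Theorem 1.2.** *Under Assumption P, the following are equivalent.*

(a) *$\mathbb T^\kappa$ is strongly stable.*

(b) *Some time-invariant law gives $z(t)\to0$ for every $z_0\in X$.*

(c) *$\mathbf R(i\omega)=0$ for almost every $\omega$.*

For $j\ge0$, let $\mathcal D_j$ be the set of *dyadic intervals* $[k2^{-j},(k+1)2^{-j})$, $k\in\mathbb Z$. If $I$ has length $|I|$ and midpoint $\omega_I$, put $s_I=|I|+i\omega_I$. We write $\log^-t=\max(0,-\log t)$.

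**Definition 1.3.** Let $\mathcal I$ be a family, possibly empty, of disjoint dyadic subintervals of a dyadic interval $I_0$. Let $E=I_0\setminus\bigcup\mathcal I$, and let $\varepsilon_j$ be the total length of the intervals in $\mathcal I\cap\mathcal D_j$. We call $\mathcal I$ a *Szegő family* for $\mathbf R$ if $|E|>0$ and
$$\int_E\log^-\mathbf R(i\omega)\,d\omega+\sum_{I\in\mathcal I}|I|\log^-\mathbf R(s_I)+\sum_j\varepsilon_j\log\frac1{\varepsilon_j}<\infty. \tag{1.1}$$

For the empty family, (1.1) is Szegő's condition on $I_0$. In general, the boundary values over an interval may be replaced by one interior value. The price is the entropy of the scales used. The following is our main result.

**Theorem 1.4.** *Under Assumption P, the following are equivalent.*

(a) *$\Sigma$ is asymptotically controllable.*

(b) *There are $\varphi_1,g_1,\varphi_2,g_2,\ldots\in L^2[0,\infty)$, supported in successive bounded intervals tending to infinity, such that the causal linear output feedback*
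$$v(t)=-\sum_k g_k(t)\int\varphi_k(\tau)y(\tau)\,d\tau \tag{1.2}$$
*gives $\sup_{t\ge0}\|z(t)\|\le3\|z_0\|$ and $z(t)\to0$ for every $z_0\in X$.*

(c) *$\mathbf R$ has no Szegő family.*

In particular, if $\log\mathbf R(i\omega)$ is integrable on some interval, then no controller, linear or not, drives all states to zero. When some controller does, one that stores a single number is enough. The bound in (b) refers to the initial time zero. For lossless systems with bounded $B$, it can be made uniform in the initial time (Remark 7.4). We do not treat several inputs.

The next result separates Theorems 1.2 and 1.4. Let $m_k$ be positive integers with $\sum2^{-m_k}<\infty$. Cut the binary digits of the fractional part of $\omega$ into consecutive blocks of lengths $m_1,m_2,\ldots$. Let $K$ be the set of $\omega\in\mathbb R$ for which no block consists only of zeros. This set has positive measure.

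**Theorem 1.5.**

(1) *Consider $\dot z=i\omega z+u$, $y=\int z\,d\omega$ on $L^2(K\cap[0,1))$. No time-invariant law drives all states to zero. A feedback (1.2) that does so exists if and only if $\sum m_k2^{-m_k}=\infty$.*

(2) *Let $A$ be skew-adjoint with simple, purely absolutely continuous spectrum. For all $b$ in a dense $G_\delta$ subset of $X$, the system $\dot z=Az+bu$, $y=\langle z,b\rangle$ satisfies Assumption P and has property (b) of Theorem 1.4, but no time-invariant law drives all its states to zero.*

Part (2) applies, for example, to the transport equation on the line.

Strong stabilization of contraction semigroups by $u=-B^*z$ was studied by Benchimol [3] and by Batty and Phong [2]. The countability assumption in [2, 5] comes from the theorem of Arendt and Batty [1] and Lyubich and Phong [17]. The equivalence of (a) and (c) in Theorem 1.2 is in essence classical, see Sz.-Nagy and Foias [19] and the resolvent criteria of Tomilov [20]. Recent results on nonlinear feedback [9], observer-based controllers [7] and regulation [15] start from a stabilizing linear feedback or from a spectral hypothesis. For exponential stability and bounded $B$, linear quadratic theory turns open-loop stabilizability into a time-invariant state feedback [6]. Theorem 1.5 shows that this fails for strong stability.

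The closest results to Theorem 1.4 that we know are in harmonic analysis. For a singular measure on the circle, every $L^2$ function is the sum of a norm convergent power series, see Poltoratski [18], Kwapień and Mycielski [14], and Herr and Weber [10]. Kozma and Olevskii [12] constructed one-sided expansions that converge in Lebesgue measure, and the existence of examples like those in Theorem 1.5 is in the spirit of their work. Corollary 7.1 gives an exact criterion for all finite measures on the line.

We borrow two devices from the splitting problem for polynomial approximation, see Khrushchev [11] and Kriete and MacCluer [13]. These are Privalov domains for necessity and outer functions for sufficiency. Bergqvist and Malman [4] distribute the required mass by convex duality. Our problem imposes a separate constraint at every time scale, and this produces the entropy in (1.1). The random rounding in Section 5 is related to the functional representation lemma of Li and El Gamal [16].

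## 2. Some background on passive system nodes and their asymptotic energy

By [5, Proposition 4.1, Theorem 4.2 and its proof], the output map of $\Sigma^\kappa$ is bounded from $X$ to $L^2[0,\infty)$, and every trajectory satisfies
$$\|z(t)\|^2\le\|z(\tau)\|^2+\int_\tau^t|v|^2,\qquad 0\le\tau\le t. \tag{2.1}$$
We have $\operatorname{Re}(1+\kappa\mathbf G)\ge1-\kappa c>0$ on $\mathbb C_0$. The feedback formulas in [5, Section 2] give
$$\beta(s):=(s-A^\kappa)^{-1}B^\kappa=\frac{\alpha(s-A)^{-1}B}{1+\kappa\mathbf G(s)},\qquad C^\kappa(s-A^\kappa)^{-1}=\frac{C(s-A)^{-1}}{1+\kappa\mathbf G(s)}.$$
Hence $\Sigma^\kappa$ is also approximately controllable and observable in infinite time. Put
$$W(s)=2(\operatorname{Re}s)\|\beta(s)\|^2=\frac{2\alpha^2\,\mathbf R(s)}{|1+\kappa\mathbf G(s)|^2}.$$
Write $W_I=W(s_I)$, and let $W_j$ be the function on $\mathbb R$ that equals $W_I$ on each $I\in\mathcal D_j$. The Poisson integral on $\mathbb C_0$ is denoted by $P[\cdot]$, and $\lesssim$ means inequality up to a constant factor. For standard facts on Hardy spaces we refer to [8, 19].

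**Lemma 2.1.**

(1) *$W$ is superharmonic, $0<W\le1$, and $W$ has nontangential limits $w(\omega)$ almost everywhere. In particular, $W_j\to w$ almost everywhere.*

(2) *For $s,s'\in\mathbb C_0$,*
$$W(s)\le\frac{(\operatorname{Re}s+|s-s'|)^2}{\operatorname{Re}s\,\operatorname{Re}s'}\,W(s'). \tag{2.2}$$

(3) *If $I\in\mathcal D_l$ and $j\ge l$, then $\int_IW_j\lesssim|I|W_I$.*

(4) *$\mathbf R$ has nontangential limits almost everywhere, and they vanish exactly where $w$ does, up to a null set. The functions $\mathbf R$ and $W$ have the same Szegő families.*

*Proof.* A finite sum $\sum a_ke^{s_kt}\beta(s_k)$ is a trajectory with input $\sum a_ke^{s_kt}$. Differentiating (2.1) at zero shows that the kernel $1-(s+\overline{s'})\langle\beta(s),\beta(s')\rangle$ is positive semidefinite. It therefore equals $\langle\Theta(s),\Theta(s')\rangle$ for a bounded analytic function $\Theta$ with values in a separable Hilbert space. Thus $W=1-\|\Theta\|^2$. Since $B^\kappa\ne0$, this proves (1).

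Part (2) follows from $\beta(s)=\beta(s')+(s'-s)(s-A^\kappa)^{-1}\beta(s')$. Poisson's formula for $\Theta(2^{-j}+\cdot)$ and Jensen's inequality give $\int_IW(2^{-j}+i\omega)\,d\omega\lesssim|I|\,W(2^{-j}+s_I)$. With (2.2), this proves (3).

The function $L=\log(1+\kappa\mathbf G)$ has bounded imaginary part, so $L(s)/(1+s)\in H^2(\mathbb C_0)$. Hence $L$ has finite nontangential limits almost everywhere and a locally integrable nontangential maximal function. Therefore $\int_E|L(i\omega)|\,d\omega+\sum|I||L(s_I)|<\infty$ for every disjoint family in a bounded interval. This proves (4). ∎

We shall often use three consequences of (2.2):

- $W(s)$ is comparable to $W_I$ when $\operatorname{Re}s$ is comparable to $|I|$ and $|s-s_I|\lesssim|I|$.
- $W_I\lesssim2^kW_Q$ if $Q\subset I$ and $|Q|=2^{-k}|I|$.
- $W_Q\lesssim(1+k^2)W_{Q+k|Q|}$ for $k\in\mathbb Z$.

Let $z_v$ be the trajectory with input $v$ and initial state zero. For $v\in L^2$ or $v\in L^\infty$, Plancherel's theorem gives
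$$2\sigma\int_0^\infty e^{-2\sigma t}\|z_v(t)\|^2dt=\frac1{2\pi}\int_{\mathbb R}|\hat v(\sigma+i\omega)|^2W(\sigma+i\omega)\,d\omega,\qquad\sigma>0. \tag{2.3}$$
Let $L^2_w=L^2(\mathbb R,w\,d\omega/2\pi)$. For $v\in L^2$, we identify $\hat v$ with its boundary function. By (2.1), $\|z_v(t)\|$ then has a limit, and letting $\sigma\to0$ in (2.3) gives
$$\lim_{t\to\infty}\|z_v(t)\|=\|\hat v\|_{L^2_w}. \tag{2.4}$$

**Lemma 2.2.** *There is a contraction $J:X\to L^2_w$ such that $\|Jx\|=\lim_{t\to\infty}\|\mathbb T^\kappa_tx\|$, and every trajectory satisfies*
$$e^{-i\omega t}Jz(t)=Jz(0)+\int_0^te^{-i\omega\tau}v(\tau)\,d\tau. \tag{2.5}$$

*Proof.* For $x=z_v(t)$ put $Jx=\int_0^te^{i\omega(t-\tau)}v(\tau)\,d\tau$. Applying (2.4) to $v1_{[0,t]}$ gives the norm identity. Delaying an input lets us reach any two such states at a common time, so the norm identity shows that $J$ is well defined and linear. It clearly satisfies $J\mathbb T^\kappa_t=e^{i\omega t}J$. Reachable states are dense, so we can extend $J$ by continuity. ∎

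## 3. Time-invariant feedback

*Proof of Theorem 1.2.* By (2.4) and Lemmas 2.1 and 2.2, both (a) and (c) are equivalent to $J=0$. Taking $\mathbf K=0$ shows that (a) implies (b).

Assume (b). We may suppose that $C_0$ is onto. Let $v_x$ and $z$ be the input and the trajectory produced from the initial state $x$. Since $z$ is bounded and $B^\kappa\hat v_x=(s-A^\kappa)\hat z-x$, the function $\hat v_x$ extends analytically to $\mathbb C_0$. For $x\in\mathcal D(A^\kappa)$,
$$\mathbf K(s)C_0x=s\hat v_x(s)-\hat v_{A^\kappa x}(s), \tag{3.1}$$
so $\mathbf K$ extends as well. By (2.5),
$$Jx+\hat v_x(\sigma+i\,\cdot)=\sigma\int_0^\infty e^{-\sigma t}e^{-i\omega t}Jz(t)\,dt$$
for large $\sigma$. Analytic continuation in $\sigma$, on each bounded interval of frequencies, gives this for all $\sigma>0$. Since $z(t)\to0$, it follows that
$$\hat v_x(\sigma+i\,\cdot)\to-Jx\quad\text{in }L^2_w\text{ as }\sigma\to0. \tag{3.2}$$

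We have $JA^\kappa x=i\omega Jx$. Hence (3.1) and (3.2) show that $\mathbf K(\sigma+i\,\cdot)\to0$ locally in measure on $\{w>0\}$.

By polarization, each function $\langle(s-A^\kappa)^{-1}x,x'\rangle$ is a linear combination of functions with nonnegative real part. It therefore has finite boundary limits almost everywhere. By the resolvent identity, so does $C_0(s-A^\kappa)^{-1}x$. Thus $\hat v_x(\sigma+i\,\cdot)\to0$ locally in measure on $\{w>0\}$, and (3.2) gives $Jx=0$ for every $x$. ∎

## 4. Szegő families prevent stabilization

**Proposition 4.1.** *If $W$ has a Szegő family, then $\Sigma$ is not asymptotically controllable.*

*Proof.* Let $\mathcal I,I_0,E,\varepsilon_j$ be as in Definition 1.3, and suppose that $\Sigma$ is asymptotically controllable.

(a) Start from zero, apply $v=1$ on $[0,1]$, and then drive the state to zero. Convolve the input and the trajectory with a nonzero, nonnegative function in $C_c^\infty(0,1)$. We obtain a nonzero input $v$ such that $z_v(t)\to0$ and $\dot z_v$ is bounded. The equation $B^\kappa v=\dot z_v-A^\kappa z_v$, read in the extrapolation space, shows that $v$ is bounded.

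Thus $F=\hat v$ is analytic on $\mathbb C_0$ and $F\not\equiv0$. By (2.3), the integral $\int(|F|^2W)(\sigma+i\omega)\,d\omega$ is bounded in $\sigma$ and tends to zero as $\sigma\to0$. We shall deduce that $F\equiv0$.

For a dyadic interval $Q$, put
$$\Gamma_Q=\{\sigma+i\omega:\ 0<\sigma\le|Q|,\ \omega\in\overline Q\},\qquad\Gamma_Q^+=\Gamma_Q\cap\{\sigma\ge|Q|/2\}.$$
Then $P[1_Q]\ge1/4$ on $\Gamma_Q$. Let $a_Q=|Q|W_Q\max_{\Gamma_Q^+}|F|^2$. Apply the mean value inequality for $|F|^2$ on discs of radius $|Q|/4$ and use (2.2). This shows that the sums $\sum_{Q\in\mathcal D_j}a_Q$ are bounded and tend to zero as $j\to\infty$.

(b) Let $\Omega$ be the interior of $\Gamma_{I_0}$ with all the boxes $\Gamma_I$, $I\in\mathcal I$, removed. This set is open. Let $\mathcal Q$ consist of the dyadic intervals that lie in some $I\in\mathcal I\cup\{I_0\}$ and share an endpoint with it. The sets $\Gamma_Q^+$, $Q\in\mathcal Q$, cover $\partial\Omega\cap\mathbb C_0$. Put
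$$\ell_Q=\max_{\Gamma_Q^+}\log^+|F|^2+\max_{\Gamma_Q^+}\log\frac1W .$$

Suppose that $Q\subset I\in\mathcal I\cap\mathcal D_j$ and $|Q|=2^{-k}|I|$. Since $W_I\lesssim2^kW_Q$ and $\log^+t\le t$,
$$\ell_Q\lesssim1+k+\log\frac1{W_I}+\log\frac1{\varepsilon_j}+\frac{2^{-k}\varepsilon_j\,a_Q}{|Q|}.$$
For given $I$ and $k$, at most two such $Q$ share an endpoint with $I$. Multiply by $|Q|$ and sum. The first four terms have a finite sum by (1.1). The last term contributes at most a constant times $\sum_{j,k}2^{-k}\varepsilon_j$. The interval $I_0$ is treated in the same way, with $1$ in place of $\varepsilon_j$. Hence
$$\phi=4\sum_{Q\in\mathcal Q}\ell_Q1_Q\in L^1(\mathbb R).$$
On $\partial\Omega\cap\mathbb C_0$, the function $P[\phi]$ dominates both $\log|F|^2$ and $\log(1/W)$.

(c) Let $\Omega_N=\Omega\cap\{\operatorname{Re}s>2^{-N}\}$. Let $E_N$ be $I_0$ with the members of $\mathcal I$ of length at least $2^{-N}$ removed. For $0<\eta<1$, the function $-\log(W+\eta)$ is subharmonic. With a suitable absolute constant $M\ge2$,
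$$\log\frac1{W+\eta}\le P\Big[\phi+4\cdot1_{E_N}\log\frac M{W_N+\eta}\Big]$$
holds on $\partial\Omega_N$, and hence in $\Omega_N$. Let $N\to\infty$, using dominated convergence, and then let $\eta\to0$. We obtain
$$\log\frac1W\le P[\psi]\ \text{ in }\Omega,\qquad\psi=\phi+4\cdot1_E\log\frac Mw\in L^1(\mathbb R). \tag{4.1}$$

(d) Put $\gamma=1-4P[1_{\mathbb R\setminus E}]$ and $\chi_N=\sum_{Q\in\mathcal D_N}a_Q|Q|^{-1}1_Q$. Then $\gamma\le1$ everywhere, and $\gamma\le0$ on $\partial\Omega\cap\mathbb C_0$ and on every $\Gamma_I$ with $I\in\mathcal I$. For an absolute constant $M'$ and every $\lambda>0$, we claim that
$$\log|F|^2\le P[\psi]-\lambda\gamma+M'e^\lambda P[\chi_N]\quad\text{in }\Omega_N .$$
On $\partial\Omega\cap\mathbb C_0$ this follows from (b). At points of $\Omega$ with $\operatorname{Re}s=2^{-N}$, it follows from (4.1) and
$$\log(|F|^2W)\le-\lambda+e^\lambda|F|^2W,\qquad |F|^2W\lesssim P[\chi_N].$$
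The maximum principle proves the claim.

By (a), $\|\chi_N\|_1\to0$. Letting $N\to\infty$ and then $\lambda\to\infty$, we find that $F=0$ on the open set $\Omega\cap\{\gamma>0\}$. This set is nonempty, because $\gamma(\sigma+i\omega)\to1$ as $\sigma\to0$ for almost every $\omega\in E$. So $F\equiv0$, a contradiction. ∎

## 5. Distributing mass when there is no Szegő family

For a bounded function $h$, let $h_I$ be its mean on $I$. Let $h_j$ be the function that equals $h_I$ on each $I\in\mathcal D_j$. We put $h_\infty=h$ and $W_\infty=w$.

**Proposition 5.1.** *Suppose that $W$ has no Szegő family. Let $E$ be a measurable set on which $w\ge\theta>0$. Then for every $n\ge0$ and $Q\in\mathcal D_n$ there is a bounded $h:Q\to[0,\infty)$ such that*
$$h=0\text{ on }E\cap Q,\qquad h_Q=1,\qquad\int_Qe^{h_j/4}W_j\le8|Q|\quad\text{for all }j\ge n .$$

*Proof.* In this proof, Lebesgue measure on $Q$ is normalized to have mass one. Let $\mathcal H$ be the convex set of bounded $h\ge0$ on $Q$ that vanish on $E$ and have mean one.

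Let $\mathcal N=\{n,n+1,\ldots\}\cup\{\infty\}$, with its usual compact topology. The function $\Phi_h(j)=\int e^{h_j/4}W_j$ is continuous on $\mathcal N$ by dominated convergence, and it is convex in $h$. It suffices to find, for each probability measure $\nu$ on $\mathcal N$, some $h\in\mathcal H$ with
$$\sum_{j\in\mathcal N}\nu_j\Phi_h(j)\le e^2. \tag{5.1}$$
Indeed, suppose that no $h\in\mathcal H$ has $\max\Phi_h<8$. In $C(\mathcal N)$, the functions that dominate some $\Phi_h$ form a convex set, disjoint from the open convex set of functions with maximum less than $8$. Separation gives a probability measure $\nu$ with $\sum\nu_j\Phi_h(j)\ge8$ for all $h\in\mathcal H$, contrary to (5.1).

Fix $\nu$. Let $m$ be the measure on $\mathcal N\times Q$ with density $\nu_jW_j$. Its mass is at most one. Let $\mathcal K$ consist of the nonnegative $f=(f^j)\in L^1(m)$ such that, for finite $j$, $f^j$ is constant on the intervals of $\mathcal D_j$, and
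$$\int f\log(e+f)\,dm\le\tfrac12 .$$
This set is convex, closed and uniformly integrable, so it is weakly compact. Put $\Lambda f=\sum_{j\in\mathcal N}\nu_jW_jf^j\in L^1(Q)$.

(a) We first show that no $f\in\mathcal K$ satisfies $\Lambda f\ge1$ almost everywhere on $Q\setminus E$. Suppose that one does, and put $\rho_j=\nu_jW_jf^j$. Indices with $\nu_j=0$ contribute nothing below. We have $\rho_j/\nu_j\le f^j$ and
$$\rho_j\log\frac1{W_j}=\rho_j\log f^j+\rho_j\log\frac{\nu_j}{\rho_j}\le\rho_j\log^+f^j+\nu_j .$$
Therefore
$$\sum_{j\in\mathcal N}\int\rho_j\le\frac12,\qquad\sum_{j\in\mathcal N}\int\rho_j\Big(\log^+\frac{\rho_j}{\nu_j}+\log\frac1{W_j}\Big)<\infty. \tag{5.2}$$

For finite $j$, define
$$S_j=\min\Big(1,\frac43\sum_{l=n}^j\rho_l\Big),\qquad d_j=S_j-S_{j-1},\qquad q_j=\frac{d_j}{1-S_{j-1}},$$
where $S_{n-1}=0$ and $0/0=0$. Let $S=\lim S_j$, and note that $d_j\le\frac43\rho_j$.

Take independent random numbers $\xi_j$, uniform on $(0,1)$ and *the same for all $\omega$*. Let $\tau(\omega)$ be the first $j$ with $q_j(\omega)>\xi_j$, or $\infty$ if there is none. For fixed $\omega$, the event $\tau\ge j$ has probability $1-S_{j-1}$, and the event $\tau=j$ has probability $d_j$. Let $\mathcal I$ consist of the intervals in $\mathcal D_j$ on which $\tau=j$, for all finite $j$. We claim that $\mathcal I$ is a Szegő family with positive probability.

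The remaining set $\{\tau=\infty\}$ has expected measure $\int(1-S)\ge1/3$. So it is enough to show that the three terms of (1.1), written for $W$, have finite expectations.

The first has expectation $\int(1-S)\log(1/w)$. At almost every point where $S<1$, either $\omega\in E$ or $\rho_\infty>1/4$. Hence this integral is finite by (5.2). The second has expectation $\sum\int d_j\log(1/W_j)$, which is also finite by (5.2).

For the third, put $\eta_j=\min(1,\nu_j/\xi_j)^2$ and use
$$\varepsilon_j\log\frac1{\varepsilon_j}\le\varepsilon_j\log\frac1{\eta_j}+\eta_j .$$
The expectation of $\eta_j$ is at most $2\nu_j$. The expectation of $\varepsilon_j\log(1/\eta_j)$ is
$$\int(1-S_{j-1})\int_0^{q_j}2\log^+\frac\xi{\nu_j}\,d\xi\,d\omega\le2\int d_j\log^+\frac{d_j}{\nu_j}+2\int d_j\log\frac1{1-S_{j-1}} .$$
The first term on the right is summable by (5.2). So is the second, because
$$\sum_jd_j\log\frac1{1-S_{j-1}}\le\int_0^1\log\frac1{1-t}\,dt=1 .$$
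Thus a Szegő family exists, contrary to the hypothesis.

(b) By (a), $Q\setminus E$ has positive measure. In $L^1(Q\setminus E)$, the weakly compact convex set $\Lambda\mathcal K$ is disjoint from the closed convex set of functions $\ge1$. A strictly separating functional is nonnegative, and after normalization it gives $h\in\mathcal H$ with
$$\int h_jf^j\,dm=\int h\,\Lambda f<1\qquad\text{for all }f\in\mathcal K. \tag{5.3}$$

Suppose that $\Phi=\int e^{h_j/4}dm>e^2$. The function $p=e^{h_j/4}/\Phi$ is a probability density for $m$. Since $m$ has mass at most one, Jensen's inequality gives $\int p\log p\,dm\ge0$. Hence
$$a:=\int h_j\,p\,dm\ge4\log\Phi>8 .$$
For $f=p/a$ we have $\int h_jf^j\,dm=1$ and
$$\int f\log(e+f)\,dm\le\int f\Big(2+\frac{h_j}4\Big)dm=\frac2a+\frac14<\frac12 .$$
So $f\in\mathcal K$, which contradicts (5.3). This proves (5.1). ∎

## 6. Strong stabilization by time-varying output feedback

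For $v\in L^2[0,\infty)$, put $\|v\|_*=\sup_t\|z_v(t)\|$. By (2.1) and (2.4),
$$\|\hat v\|_{L^2_w}\le\|v\|_*\le\|v\|_{L^2}.$$
Let $\mathcal M$ be the set of limits in $L^2_w$ of sequences $\hat v_n$, where $v_n\in L^2$ vanishes on $[0,n]$ and $\sup_n\|v_n\|_*<\infty$. These are the asymptotic states that can be produced arbitrarily late with bounded transients.

**Lemma 6.1.**

(1) *For $f\in\mathcal M$ and $\tau,\eta>0$, there is $v\in L^2$ with compact support in $[\tau,\infty)$ such that $\|\hat v-f\|<\eta$ and $\|v\|_*<\|f\|+\eta$.*

(2) *$\mathcal M=1_{E_1}L^2_w$ for some measurable set $E_1$.*

(3) *If $v_n\in L^2$, $\sup\|v_n\|_*<\infty$, $v_n\to0$ in $L^2_{loc}$ and $\hat v_n\to f$ weakly in $L^2_w$, then $f\in\mathcal M$.*

*Proof.* (1) Take a sequence $v_n$ that defines $f$. After truncation, each $v_n$ has compact support and $\|v_n\|_*\le M$. Choose an integer $p>3M/\eta$ and put $v=p^{-1}\sum_{l=1}^pv_{n_l}$, where $n_l\ge\tau$ and $\|\hat v_{n_l}-f\|<\eta/3$.

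By (2.4), we can choose $n_{k+1}$ so large that the response to the first $k$ terms of $v$ has norm less than $\|f\|+2\eta/3$ from time $n_{k+1}$ on. The next term adds at most $M/p$. This gives the bound on $\|v\|_*$.

(2) The set $\mathcal M$ is a subspace, and (1) shows that it is closed. Shifting inputs in time shows that it is invariant under multiplication by $e^{i\omega t}$ for all real $t$. By Wiener's theorem, every such subspace has the stated form.

(3) Pass to a subsequence with $\|v_n\|_{L^2[0,n]}\to0$, and set $v_n=0$ on $[0,n]$. By Mazur's lemma, suitable convex combinations of the $\hat v_k$ with $k\ge n$ converge to $f$ in norm. ∎

**Proposition 6.2.** *If $W$ has no Szegő family, then $\mathcal M=L^2_w$.*

*Proof.* Suppose not. By Lemma 6.1, all elements of $\mathcal M$ vanish on some set $E\subset\{w>0\}$ of positive measure. After shrinking $E$, we may assume that $E\subset I_0\in\mathcal D_0$ and that $W_j\ge\theta>0$ on $E$ for $0\le j\le\infty$.

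For each $n$ we construct an input $v_n$. The implied constants may depend on $\theta$, but not on $n$ or $j$.

(a) Apply Proposition 5.1 to each $Q\in\mathcal D_n$ in $I_0$. This gives a bounded $h\ge0$ on $I_0$ that vanishes on $E$, has mean one on each such $Q$, and satisfies $\int_{I_0}e^{h_j/4}W_j\le8$ for all $j\ge0$.

Call a dyadic interval $I\subset I_0$ *frozen* if it is maximal with the property $e^{h_I/8}W_I<\theta$. Frozen intervals do not meet $E$, so $I_0$ is not frozen. Define $g=h_I$ on each frozen $I$, $g=h$ on the rest of $I_0$, and $g=1$ outside $I_0$. Then $g$ is bounded and nonnegative, vanishes on $E$, and has mean one on every interval of $\mathcal D_n$. Lemma 2.1(3), applied on the frozen intervals, gives
$$\int_{I_0}e^{g_j/8}W_j\lesssim1. \tag{6.1}$$

Let $\mathcal A_j$ be the set of $Q\in\mathcal D_j$ in $I_0$ that lie in no frozen interval. For these, $W_Q^{-1}\le\theta^{-2}e^{h_Q/4}W_Q$. The parent of a frozen interval in $\mathcal D_j$ belongs to $\mathcal A_{j-1}$. Hence
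$$\sum_{Q\in\mathcal A_j}\frac{|Q|}{W_Q}+\sum_{I\in\mathcal D_j\text{ frozen}}\frac{|I|}{W_I}\lesssim1. \tag{6.2}$$

Let $Z$ be $\overline{I_0}$ with the interiors of the frozen intervals removed, and let $Z_j=\{\omega:\operatorname{dist}(\omega,Z)\le2^{-j}\}$. The function $g$ is constant on each component of $\mathbb R\setminus Z$, and $Z_0$ is the closed $1$-neighbourhood of $I_0$.

Every point of $Z$ lies in the closure of some $Q\in\mathcal D_j$ that either belongs to $\mathcal A_j$ or is an end interval of a frozen $I\in\mathcal D_{j-k}$. In the second case, $|Q|W_Q^{-1/2}\lesssim2^{-k/2}|I|/W_I$. Summing with (6.2), we get
$$\int_{Z_j}W_j^{-1/2}\lesssim1. \tag{6.3}$$

(b) Put $p_j(\omega)=P[g](2^{-j}+i\omega)$. Let $a_k$, $k\in\mathbb Z$, be the probability weights proportional to $(1+k^2)^{-1}$. For $\omega\in Q\in\mathcal D_j$, write $Q_k=Q+k|Q|$. With an absolute constant $M_1$,
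$$p_j(\omega)\le M_1\sum a_kg_{Q_k},\qquad\log W_Q\le M_1+\sum a_k\log W_{Q_k}.$$
The second inequality follows from (2.2). With $\delta_0=1/(8M_1)$, Jensen's inequality gives
$$e^{\delta_0p_j(\omega)}W_Q\lesssim\sum a_ke^{g_{Q_k}/8}W_{Q_k}.$$
Integrate over $Z_0$, using (6.1) and the fact that $g=1$ outside $I_0$. Then apply Hölder's inequality with (6.3). The results are
$$\int_{Z_0}e^{\delta_0p_j}W_j\lesssim1,\qquad\int_{Z_j}e^{\delta_0p_j/3}\lesssim1. \tag{6.4}$$

(c) Define
$$H(s)=\frac1\pi\int_{I_0}\frac{g(\omega')-1}{s-i\omega'}\,d\omega' .$$
Then $\operatorname{Re}H=P[g]-1$. For every constant $a$,
$$H'(s)=-\frac1\pi\int_{\mathbb R}\frac{g(\omega')-a}{(s-i\omega')^2}\,d\omega' .$$
Let $s=2^{-j}+i\omega$ with $\omega\in Z_0$, and let $l$ be the largest integer $\le j$ with $\omega\in Z_l$. We claim that, for an absolute constant $M_2\ge1$,
$$p_j(\omega)\le M_2\,p_l(\omega),\qquad|H'(s)|\le M_2\,2^lp_l(\omega). \tag{6.5}$$
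If $l=j$, take $a=0$. If $l<j$, then $g$ has a constant value $a$ for $|\omega'-\omega|\le2^{-l-1}$, and $a\lesssim p_l(\omega)$. For all other $\omega'$, we have $|s-i\omega'|^2\ge\frac15\big(4^{-l}+(\omega-\omega')^2\big)$. Both inequalities follow.

(d) Put $\delta=\delta_0/(9M_2)$ and $F=e^{\delta H}-1$. This function is bounded and is $O(1/|s|)$ at infinity. So $F=\hat v_n$ for some $v_n\in L^2[0,\infty)$.

The function $g-1$ has $L^1$ norm at most $2$, and it has mean zero on the intervals of $\mathcal D_n$. Hence
$$|H(1+i\omega)|\lesssim\frac{2^{-n}}{1+\operatorname{dist}(\omega,I_0)^2}.$$
By Plancherel's theorem, $v_n\to0$ in $L^2_{loc}$.

For $\omega\notin Z_0$, we have $|F|+|F'|\lesssim1/\operatorname{dist}(\omega,I_0)$. For $\omega\in Z_0$, (6.5) gives
$$|F'(2^{-j}+i\omega)|^2\lesssim4^le^{\delta_0p_l(\omega)/3}.$$
Therefore (6.4) yields
$$\int_{\mathbb R}(|F|^2W)(2^{-j}+i\omega)\,d\omega\lesssim1,\qquad\int_{\mathbb R}|F'(2^{-j}+i\omega)|^2d\omega\lesssim\sum_{l=0}^j4^l\lesssim4^j .$$
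By (2.3) and Plancherel's theorem, these estimates imply
$$2^{-j}\int_{2^j}^{2^{j+1}}\|z_{v_n}\|^2\lesssim1,\qquad\int_{2^j}^{2^{j+2}}|v_n|^2\lesssim1 .$$
Apply (2.1) from a time in $[2^j,2^{j+1}]$ at which $\|z_{v_n}\|$ is minimal. This bounds $\|z_{v_n}\|$ on $[2^{j+1},2^{j+2}]$. On $[0,2]$, the bound follows from $v_n\to0$ in $L^2_{loc}$. Thus $\sup_n\|v_n\|_*<\infty$.

A subsequence of $\hat v_n$ therefore converges weakly in $L^2_w$, and its limit $f$ belongs to $\mathcal M$ by Lemma 6.1(3). On $E$ we have $g=0$, so $|1+\hat v_n|=e^{-\delta}$ almost everywhere there. Hence $\operatorname{Re}f\le e^{-\delta}-1<0$ almost everywhere on $E$. This contradicts the choice of $E$. ∎

*Proof of Theorem 1.4.* Clearly (b) implies (a). By Proposition 4.1 and Lemma 2.1(4), (a) implies (c).

Assume (c), so that $\mathcal M=L^2_w$. If this space is zero, take $v=0$. Otherwise, let $(e_k)$ list the elements of an orthonormal basis of $L^2_w$, each infinitely often. Let $\Pi_k$ be the orthogonal projection onto $e_k^\perp$. Choose $\eta_k\in(0,1)$ with small sum. The seminorm
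$$|x|_d=\big(\|x\|^2-\|Jx\|^2\big)^{1/2}$$
decreases to zero along every orbit of $\mathbb T^\kappa$.

Set $t_1=0$, and suppose that $t_k$ has been chosen. Write $x_k=z(t_k)$ and $f_k=e^{-i\omega t_k}Jx_k$. By approximate observability, the integrals of the free output of $\Sigma^\kappa$ against compactly supported $L^2$ functions form a dense set of functionals on $X$. So there is $\varphi_k$, supported in some $[t_k,t_k']$ and independent of $x_k$, with the following property. If $v=0$ on $[t_k,t_k']$, then $\xi_k=\int\varphi_ky$ satisfies
$$|\xi_k-\langle f_k,e_k\rangle|\le\eta_k\|x_k\| .$$

By Lemma 6.1(1), choose $g_k$ with compact support after $t_k'$ such that $\|\hat g_k-e_k\|<\eta_k$ and $\|g_k\|_*<1+\eta_k$. Then choose $t_{k+1}\ge t_k+1$ beyond this support, so large that $|z_{g_k}(t_{k+1})|_d<\eta_k$.

Under the feedback (1.2),
$$z(t)=\mathbb T^\kappa_{t-t_k}x_k-\xi_kz_{g_k}(t),\qquad t_k\le t\le t_{k+1}. \tag{6.6}$$
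By (2.5), $f_{k+1}=f_k-\xi_k\hat g_k$. Hence
$$\|f_{k+1}-\Pi_kf_k\|\le3\eta_k\|x_k\|,\qquad|x_{k+1}-\mathbb T^\kappa_{t_{k+1}-t_k}x_k|_d\le2\eta_k\|x_k\|. \tag{6.7}$$
Since $\|x_k\|^2=\|f_k\|^2+|x_k|_d^2$, it follows that $\|x_{k+1}\|\le(1+5\eta_k)\|x_k\|$. On $[t_k,t_{k+1}]$, (6.6) gives $\|z(t)\|\le\big(1+(1+\eta_k)^2\big)\|x_k\|$. If $\sum\eta_k$ is small enough, then $\sup\|z(t)\|\le3\|z_0\|$.

For $k>l$, iterating (6.7) gives
$$\|x_k\|\le\|\Pi_{k-1}\cdots\Pi_lf_l\|+|\mathbb T^\kappa_{t_k-t_l}x_l|_d+15\|z_0\|\sum_{j\ge l}\eta_j .$$
The first two terms tend to zero as $k\to\infty$. Letting $l\to\infty$ shows that $x_k\to0$, and then (6.6) gives $z(t)\to0$. ∎

## 7. A class of lossless systems with continuous spectrum

For a finite nonzero Borel measure $\mu$ on $\mathbb R$, let $\Sigma_\mu$ be the system
$$\dot z=i\omega z+u,\qquad y=\int z\,d\mu,\qquad X=L^2(\mu).$$
It is impedance energy preserving, and $\mathbf R=\pi P[\mu]$. By Krein's form of Szegő's theorem, the functions $e^{i\omega t}$, $t\ge0$, are complete in $L^2(\mu)$ if and only if
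$$\int\frac{\log\mu'(\omega)}{1+\omega^2}\,d\omega=-\infty,$$
where $\mu'$ is the density of the absolutely continuous part. By complex conjugation, this condition is equivalent to Assumption P for $\Sigma_\mu$.

**Corollary 7.1.** *Every $f\in L^2(\mu)$ has a representation*
$$f=\lim_{T\to\infty}\int_0^Te^{-i\omega t}u(t)\,dt\quad\text{in }L^2(\mu),\qquad u\in L^2_{loc}[0,\infty),$$
*if and only if $P[\mu]$ has no Szegő family.*

*Proof.* The representation property is the asymptotic controllability of $\Sigma_\mu$, and it implies completeness of the exponentials. If there is no Szegő family, then $\log\mu'$ is not integrable on $[0,1)$, which also implies completeness. In both cases Theorem 1.4 applies. ∎

We now turn to the set $K$ defined before Theorem 1.5. Put $n_0=0$, $n_k=m_1+\cdots+m_k$ and $c_0=\prod(1-2^{-m_k})>0$.

**Lemma 7.2.** *If $\sum m_k2^{-m_k}=\infty$, then $V=P[1_K]$ has no Szegő family.*

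*Proof.* For a given $p$, choose $q$ with $1\le\sum_{k=p}^qm_k2^{-m_k}\le2$. Let $G_k$ be the set where block $k$ is the first zero block from block $p$ on. Put
$$h=\sum_{k=p}^qm_k1_{G_k}.$$
This function vanishes on $K$. For $j\le n_{p-1}$, $h_j$ is a constant, and this constant lies in $[c_0,2]$. Define $V_I$ and $V_j$ as for $W$. We claim that, uniformly in $p$ and $j$,
$$\int_0^1e^{h_j/2}V_j\lesssim1. \tag{7.1}$$

If $p\le l\le q$ and $n_l\le j$, then $h_j=m_l$ on $G_l$. The set $G_l\cap[0,1)$ has measure at most $2^{-m_l}$ and consists of intervals $I\in\mathcal D_{n_l}$ that miss $K$. Integrating the Poisson kernel gives $\int_IV_j\lesssim(1+j-n_l)2^{n_l-j}|I|$. Since $e^{1/2}<2$, these sets together contribute a bounded amount to (7.1).

Now let $n_{k-1}\le j<n_k$ and $d=j-n_{k-1}$. Outside the sets just considered, $h_j\le2$ unless the first $d$ digits of block $k$ are zero. The exceptional set has measure at most $2^{-d}$ in $[0,1)$, and on it $h_j\le2+m_k2^{d-m_k}\le3+d$. This proves (7.1).

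Suppose that $\mathcal I$ is a Szegő family in $I_0$, and take $p$ with $2^{-n_{p-1}}\le|I_0|$. Its remaining set $E$ lies in $K$ up to a null set, so $\int_{I_0}h=\sum|I|h_I$. Subtracting the terms with $|I|\ge2^{-n_{p-1}}$, we get
$$c_0|E|\le\sum_{j>n_{p-1}}\ \sum_{I\in\mathcal I\cap\mathcal D_j}|I|h_I .$$
For $I\in\mathcal I\cap\mathcal D_j$, use
$$\frac{h_I}2\le\varepsilon_jV_Ie^{h_I/2}+\log\frac1{\varepsilon_jV_I}.$$
By (7.1) and (1.1), the double sum tends to zero as $p\to\infty$. This contradicts $|E|>0$. ∎

*Proof of Theorem 1.5.* (1) Assumption P holds by Krein's theorem. Since $\mathbf R(i\omega)=\pi$ almost everywhere on $K\cap[0,1)$, Theorem 1.2 excludes time-invariant laws.

If $\sum m_k2^{-m_k}=\infty$, then $\mathbf R\le\pi V$ has no Szegő family, by Lemma 7.2.

If the sum converges, let $\mathcal I$ consist, for each $k$, of the intervals of $\mathcal D_{n_k}$ in $[0,1)$ whose first zero block is block $k$. The dyadic sibling of each such interval meets $K$ in a proportion at least $c_0$. Hence $\mathbf R(s_I)$ is bounded below. Moreover $\varepsilon_{n_k}\le2^{-m_k}$, so the entropy is finite. Thus $\mathcal I$ is a Szegő family. In both cases, apply Theorem 1.4.

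(2) We may take $X=L^2(\Omega)$, where $\Omega\subset\mathbb R$ is measurable, and let $A$ be multiplication by $i\omega$. Let $(f_l)$ be dense in the unit sphere of $X$. Let $O_l$ be the set of $b$ for which some $u\in L^2[0,T]$, $T\ge1$, gives a trajectory from $f_l$ with
$$\max_{[0,T]}\|z\|<5,\qquad\|z(T)\|<\tfrac14 .$$
This set is open.

To show that it is dense, let $b_0\in X$ be bounded and nonzero almost everywhere. Such functions are dense in $X$. Take $(m_k)$ with $\sum2^{-m_k}<\infty$ and $\sum m_k2^{-m_k}=\infty$, for instance with $2^{m_k}$ of order $k\log^2(k+1)$. By discarding initial terms of this sequence, we can make $b=b_01_K$ arbitrarily close to $b_0$ and ensure that $\|f_l1_{\mathbb R\setminus K}\|<1/4$.

The subsystem on $L^2(\Omega\cap K)$ satisfies Assumption P, and its function $\mathbf R$ is at most a constant times $V$. By Lemma 7.2 and Theorem 1.4, the state $f_l1_K$ can be driven to zero with norm at most $3$ throughout. The complementary component keeps its norm. So $b\in O_l$.

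By Baire's theorem, $\bigcap O_l$ is a dense $G_\delta$. For $b$ in this set, the norm of any state can be halved while it never exceeds six times its initial value. Iterating gives asymptotic controllability. In particular, the functions $e^{-i\omega t}b$, $t\ge0$, are complete in $X$. So $b\ne0$ almost everywhere, and the system is $\Sigma_\mu$ with $d\mu=|b|^2d\omega$ and satisfies Assumption P. Since $\mathbf R(i\omega)=\pi|b(\omega)|^2$ on $\Omega$, Theorems 1.2 and 1.4 finish the proof. ∎

**Remark 7.3.** No criterion based only on the boundary function $\mathbf R(i\omega)$ can replace Theorem 1.4(c). To see this, take a stabilizable example from Theorem 1.5(1). Divide its removed dyadic intervals into finite groups, the $l$-th of total length $O(2^{-l})$. Subdivide the intervals of the $l$-th group into dyadic intervals $Q$ of one common length, and add an atom of mass $|Q|$ at the midpoint of each.

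The boundary function is unchanged almost everywhere. But now $\mathbf R(s_Q)\ge1$ and the entropy is finite, so these intervals form a Szegő family. Thus extra undamped modes, which by themselves form a stabilizable system, destroy stabilizability.

**Remark 7.4.** An asymptotically controllable $\Sigma_\mu$ can be stabilized uniformly in the initial time by a first order controller
$$\dot\xi=-a(t)\xi+\varphi(t)y,\qquad u=-g(t)\xi,$$
with coefficients in $L^2_{loc}$. In the variable $f=e^{-i\omega t}z$, the plant is $\dot f=e^{-i\omega t}u$, $y=\langle f,e^{-i\omega t}\rangle$. By Theorem 1.4(b), any unit vector $e$ can be approximated by $\hat\gamma$, where $\gamma\in L^2$ has arbitrarily late compact support and all the integrals $\int_\tau^te^{-i\omega r}\gamma(r)\,dr$ have norm at most $8$.

Take $(e_k)$ and $(\eta_k)$ as in Section 6, now in $L^2(\mu)$. In stage $k$, switch on one coefficient at a time. First use $a\ge0$ to multiply $\xi$ by $\eta_k$. Then use $\varphi=\bar\gamma_1$, and then $g=\gamma_2$, where $\hat\gamma_1$ and $\hat\gamma_2$ are within $\eta_k$ of $e_k$. The stage map is within $O(\eta_k)$ of the contraction $(f,\xi)\mapsto(\Pi_kf,\langle f,e_k\rangle)$, and every part of a stage has uniformly bounded norm. As in Section 6, the closed-loop evolution operators on $X\times\mathbb C$ are uniformly bounded, and they tend strongly to zero from every initial time.
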